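# How Far Smoothness Helps in Finding a Minimum-Area Rectangle Enclosing the Projection of a Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the number of queries needed to find an $\epsilon$-minimum-area rectangle enclosing the planar projection of a convex set in $R^n$. A query evaluates the constraint or solves a convex program over the set. The set is given by one normalized convex constraint whose derivatives of orders $2,\ldots,p$ are bounded by a sufficiently large constant depending on $p\ge3$. No lower bound on curvature is assumed. For fixed $n$ and $p$, every randomized method needs $\Omega(\epsilon^{-\alpha})$ queries, where $\alpha=\frac12[1-(1-2/p)^{n-1}]$. A subdivision algorithm shows that this exponent is exact for $n=3$. In dimension of order $p\log\log(1/\epsilon)$, the lower bound is within a polylogarithmic factor of the $O(\epsilon^{-1/2})$ queries that suffice without smoothness.

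**Keywords** global minimization, oracle complexity, projection of a convex set, parametric convex programming, metric entropy

## 1 Introduction

Kuno [6] considered the problem of enclosing the planar projection of a convex set $D\subset R^n$ in a rectangle of minimum area. For nonlinear constraints he proposed a method that reaches an $\epsilon$-global solution through finitely many convex programs, but he gave no bound on their number. We ask how small this number can be made.

The Sandwich method [10] needs $O(\epsilon^{-1/2})$ convex programs. For nonsmooth sets this order is necessary even in the plane, since a cap of depth of order $\epsilon$ can be cut from a disc in that many disjoint places. Nonlinear constraints, however, are often smooth. For a planar set with $p$ bounded derivatives, interpolation lowers the exponent from $1/2$ to $1/p$. The search is over one angle whatever $n$ is, so one might expect the same gain in every dimension.

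Projections are known to lose regularity. Kiselman [5] found a $C^\infty$ convex body in $R^3$ whose projection is not $C^2$, and Sedykh [11] found a $C^\infty$ body with a projection that is not twice differentiable. These examples do not bound the cost of approximation. The lower bound of order $\epsilon^{-1/2}$ for approximate solution paths [3] counts the solutions in a covering set, so it does not apply to methods that interpolate. The usual argument of hiding a smooth bump [7, 8], applied to a ball, gives only the exponent $1/p$. We know of no earlier lower bound with a larger exponent for smooth sets.

In Section 2, we prove a lower bound with the exponent

$$\alpha(n,p)=\frac12\left[1-\left(1-\frac2p\right)^{n-1}\right] \tag{1.1}$$

for constraints with $p\ge3$ bounded derivatives and no prescribed lower bound on curvature. Each eliminated variable multiplies the gap between this exponent and $1/2$ by $1-2/p$. In Section 3, we show that (1.1) is the exact exponent for $n=2$ and $n=3$. In $R^3$ it equals $2(p-1)/p^2$. For fixed $n\ge4$, we determine the exponent only within the factor $1-1/e$. Section 4 gives a quantitative form of Kiselman's phenomenon and states what remains open.

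## 2 A Lower Bound in Every Dimension

### 2.1 Formulation of the problem

Let $n\ge2$ and $p\ge3$ be integers. We write $z=(x,y)$ with $x\in R^2$ and $y\in R^{n-2}$, and denote differentiation in the direction $v$ by $\partial_v$. Let $\mathcal G(n,p,M)$ be the class of convex $C^p$ functions $g:R^n\to R$ such that

$$g(0)\le-\tfrac12,\qquad D=\{z\mid g(z)\le0\}\subset[-3,3]^n, \tag{2.1}$$

$$|\partial_v^jg(z)|\le M,\qquad z\in R^n,\quad \|v\|=1,\quad 2\le j\le p. \tag{2.2}$$

Let $\tilde D$ be the projection of $D$ onto the $x$-plane, and let $\sigma(\xi)=\max\{\xi\cdot x\mid x\in\tilde D\}$. For a unit vector $\xi$, let $\xi^\perp$ be its rotation by a right angle. The smallest enclosing rectangle with a side parallel to $\xi$ has area

$$S(\xi)=[\sigma(\xi)+\sigma(-\xi)]\,[\sigma(\xi^\perp)+\sigma(-\xi^\perp)]. \tag{2.3}$$

For $0<\epsilon<1$, we call $\xi$ *$\epsilon$-optimal* if $S(\xi)\le\min S+\epsilon$.

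An algorithm learns about $g$ through adaptive queries of two kinds.

- An *evaluation* returns the value and all existing derivatives of $g$ at a chosen point.
- A *convex program* returns the minimizer over $D$ of a chosen convex function $R^n\to R$. If there are several minimizers, it returns the one of least norm.

The subproblems in [6] are convex programs with objectives $\pm\xi\cdot x$. All other computation is free.

Let $Q(\epsilon)$ be the least $q$ for which some randomized algorithm, for every $g\in\mathcal G(n,p,M)$, makes at most $q$ queries and returns an $\epsilon$-optimal direction with probability at least $1/2$.

### 2.2 A smooth set with a long contour

We construct a set whose projection is the unit disc and whose contour, the curve lying over the unit circle, is very long. Each coordinate of the contour oscillates as a function of the preceding one. Similar chains occur in Nesterov's nonconvex Chebyshev–Rosenbrock function [4] and in deformed cubes with large projections (see [2]). Here the frequencies must respect both convexity and (2.2), and this produces the exponent (1.1).

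Fix an integer $0\le k\le n-2$ and a number $0<\tau\le1$. Put $\theta=1-2/p$ and

$$\mu_i=\tau^{\theta^{k+1-i}},\qquad K_i=\lfloor\mu_i^{-1/p}\rfloor,\qquad \lambda_i=2^{-14i}\mu_i,\qquad i=0,\ldots,k+1. \tag{2.4}$$

The $\lambda_i$ are decreasing and at most one. The $K_i$ are nondecreasing positive integers. Since $\mu_i^\theta=\mu_{i-1}$, we have

$$\mu_iK_i^2\le\mu_{i-1},\qquad \mu_iK_i^p\le1,\qquad i=1,\ldots,k+1. \tag{2.5}$$

Let $\psi(u)=\sqrt{1+u^2}-1$ and $\phi_i(u)=\cos(2\pi K_iu)$. Fix an even convex $C^\infty$ function $\omega$ that vanishes on $[-1,1]$ and has $\omega''(u)=2$ for $|u|\ge2$. With the convention $y_0=x_1$, define

$$W_i=\lambda_i\psi\bigl(y_i-\phi_i(y_{i-1})\bigr)+\omega(y_i),$$

$$g_0(z)=\|x\|^2-1+\sum_{i=1}^kW_i+\sum_{i=k+1}^{n-2}y_i^2. \tag{2.6}$$

**Lemma 2.1** *The function $g_0$ belongs to $\mathcal G(n,p,M)$ for some $M$ depending only on $p$. Moreover, $\partial_v^2g_0\ge\lambda_k/128$ for every unit vector $v$.*

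*Proof* Write $v=(a,b)$ with $a\in R^2$, and put $b_0=a_1$. Then

$$\partial_v^2W_i=\lambda_i\psi''\,(b_i-\phi_i'b_{i-1})^2-\lambda_i\psi'\phi_i''\,b_{i-1}^2+\omega''(y_i)b_i^2 .$$

We have $|\psi'|\le1$ and $0<\psi''\le1$, and both $(\phi_i')^2$ and $|\phi_i''|$ are at most $40K_i^2$. The inequality $(r-s)^2\ge r^2/2-s^2$ gives

$$\partial_v^2W_i\ge\left(\tfrac12\lambda_i\psi''+\omega''(y_i)\right)b_i^2-80\lambda_iK_i^2b_{i-1}^2 .$$

If $|y_i|\le2$, the argument of $\psi$ lies in $[-3,3]$, so $\psi''\ge10^{-3/2}>1/32$. Otherwise $\omega''(y_i)=2$. In both cases (2.5) yields

$$\partial_v^2W_i\ge\frac{\lambda_i}{64}b_i^2-\frac{\lambda_{i-1}}{128}b_{i-1}^2 .$$

Summing over $i$ and adding the quadratic terms of (2.6), we obtain $\partial_v^2g_0\ge\lambda_k/128$.

Each derivative of $\psi$ of positive order is bounded, as is each derivative of $\omega$ of order at least two. Since $\lambda_iK_i^p\le1$, the chain rule bounds the partial derivatives of $W_i$ of orders $2,\ldots,p$ in terms of $p$ alone. As $W_i$ depends on only two coordinates,

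$$|\partial_v^jW_i|\le C(p)(b_{i-1}^2+b_i^2),\qquad 2\le j\le p.$$

Summation gives (2.2), with a constant independent of $n$, $k$ and $\tau$.

Finally, $g_0(0)=-1+(\sqrt2-1)\sum_{i=1}^k\lambda_i\le-1/2$. The inclusion in (2.1) follows from $W_i\ge\omega(y_i)\ge0$ and $\omega(u)\ge(|u|-2)^2$ for $|u|\ge2$. □

For each $x$, the two sums in (2.6) vanish at exactly one $y$, given by $y_i=\phi_i(y_{i-1})$ for $1\le i\le k$ and $y_i=0$ for $i>k$. Hence $D_0=\{g_0\le0\}$ projects onto the unit disc. Over each unit vector $\xi$ lies exactly one point $z(\xi)$ of $D_0$, and

$$g_0(z(\xi))=0,\qquad \nabla g_0(z(\xi))=(2\xi,0). \tag{2.7}$$

**Lemma 2.2** *There are*

$$N=K_1\cdots K_{k+1}\ge2^{-k-1}\tau^{-\alpha(k+2,p)} \tag{2.8}$$

*unit vectors $\xi^1,\ldots,\xi^N$ such that the points $z^j=z(\xi^j)$ are pairwise at distance at least $1/K_{k+1}$.*

*Proof* Choose $y_k$ among the numbers $l/K_{k+1}$, $l=0,\ldots,K_{k+1}-1$. Then, for $i=k,\ldots,1$, choose $y_{i-1}$ among

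$$\frac1{K_i}\left(\frac{\arccos y_i}{2\pi}+l\right),\qquad l=0,\ldots,K_i-1 .$$

These numbers lie in $[0,1)$ and satisfy $\phi_i(y_{i-1})=y_i$. Each sequence of choices therefore describes the point $z(\xi)$ for $\xi=(y_0,\sqrt{1-y_0^2})$.

Given two sequences, let $i$ be the largest index at which they differ. Their coordinates $y_i$ differ by a nonzero multiple of $1/K_{i+1}$, and $1/K_{i+1}\ge1/K_{k+1}$. The inequality in (2.8) follows from $K_i\ge\mu_i^{-1/p}/2$ and

$$\frac{1+\theta+\cdots+\theta^k}{p}=\frac{1-\theta^{k+1}}2 . \qquad\square$$

### 2.3 Number of queries

Put $\rho=1/(2K_{k+1})$. The open balls $U_j$ with centers $z^j$ and radius $\rho$ are disjoint, and none contains the origin. We shall modify $g_0$ inside these balls.

Fix a $C^\infty$ function $\chi:R\to[0,1]$ equal to one on $(-\infty,1/4]$ and to zero on $[1/2,\infty)$. Let $\beta(z)=\chi(\|z\|^2)$. For unit vectors $v$ we have $|\partial_v^j\beta|\le C_j$, with $C_j$ independent of $n$. Put

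$$\kappa=\min\{2^{-10},\,1/(256C_2)\},\qquad h=\kappa\,2^{-14k-2}\tau .$$

By (2.5),

$$h\rho^{-2}\le\kappa\lambda_k,\qquad h\rho^{-p}\le2^p. \tag{2.9}$$

For $J\subset\{1,\ldots,N\}$, define

$$g_J(z)=g_0(z)+h\sum_{j\in J}\beta\left(\frac{z-z^j}{\rho}\right). \tag{2.10}$$

Its feasible set $D_J$ is contained in $D_0$. Let $\sigma_J$ be the support function of the projection of $D_J$.

**Lemma 2.3** *There is a constant $M_p$, depending only on $p$, such that every $g_J$ belongs to $\mathcal G(n,p,M_p)$. Furthermore:*

(a) *$\sigma_J(\xi)=1$ if $z(\xi)\notin\bigcup_{j\in J}U_j$;*

(b) *$\sigma_J(\xi^j)\le1-h/2$ if $j\in J$.*

*Proof* The added terms have disjoint supports. Lemma 2.1 and (2.9) give

$$\partial_v^2g_J\ge\lambda_k/128-\kappa C_2\lambda_k>0 .$$

The derivative of order $j\le p$ changes by at most $2^pC_j$. Condition (2.1) is preserved because $g_J\ge g_0$ and $g_J(0)=g_0(0)$. This proves the first assertion. In case (a) we have $z(\xi)\in D_J\subset D_0$, so $\sigma_J(\xi)=1$.

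For (b), Lemma 2.1 and (2.7) imply

$$g_0(z)\ge2(\xi^j\cdot x-1)+\frac{\lambda_k}{256}\|z-z^j\|^2 .$$

If $\|z-z^j\|\ge\rho/2$, the last term is at least $\lambda_k\rho^2/1024\ge h$. Otherwise the $j$th added term in (2.10) equals $h$. Thus $g_J(z)\ge2(\xi^j\cdot x-1)+h$ for all $z$, which proves (b). □

**Theorem 2.4** *There is an absolute constant $c>0$ such that, for $p\ge3$, $M\ge M_p$, $2\le m\le n$ and $0<\epsilon<1$,*

$$Q(\epsilon)\ge c\,2^{-8m}\epsilon^{-\alpha(m,p)}-4 . \tag{2.11}$$

*Proof* Take $k=m-2$ and $\tau=2^{14k+3}\epsilon/\kappa$. We show that

$$Q(\epsilon)\ge2^{-m}\tau^{-\alpha(m,p)}-4. \tag{2.12}$$

Since $\alpha(m,p)\le1/2$, this gives (2.11) with $c=\sqrt\kappa$. If $\tau>1$, then (2.12) is trivial. Otherwise the construction applies, with $h=2\epsilon$.

Fix the random choices of an algorithm making at most $q$ queries, and run it on $g_0$. Let $\xi$ be its output. Mark $j$ if $U_j$ contains an evaluation point, the answer to a convex program, or one of the four points $z(\pm\xi)$, $z(\pm\xi^\perp)$. At most $q+4$ indices are marked.

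Let $j$ be unmarked. Every evaluation in the run has the same answer for $g_{\{j\}}$ as for $g_0$. The answer to every convex program lies in $D_{\{j\}}\subset D_0$, so it is also the minimizer of least norm over $D_{\{j\}}$. Hence the algorithm outputs $\xi$ on $g_{\{j\}}$ as well. For this input, Lemma 2.3 gives

$$S(\xi)=4,\qquad S(\xi^j)\le(2-h/2)\cdot2=4-2\epsilon,$$

so $\xi$ is not $\epsilon$-optimal.

Averaged over $j$ and the random choices, the probability of success is therefore at most $(q+4)/N$. Thus $Q(\epsilon)\ge N/2-4$, and (2.8) yields (2.12). □

**Corollary 2.5** *Let $M\ge M_p$, $\epsilon\le1/16$ and $n\ge2+(p/2)\ln\ln(1/\epsilon)$. Then, for an absolute constant $c'>0$,*

$$Q(\epsilon)\ge c'\epsilon^{-1/2}\,(\ln(1/\epsilon))^{-3p}-4 .$$

*Proof* Take $m=1+\lceil(p/2)\ln\ln(1/\epsilon)\rceil$. Then $\theta^{m-1}\le1/\ln(1/\epsilon)$, so $\epsilon^{-\alpha(m,p)}\ge(e\epsilon)^{-1/2}$. Also $2^{-8m}\ge2^{-16}(\ln(1/\epsilon))^{-3p}$. Now apply (2.11). □

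## 3 Upper Bounds and the Exact Exponent in $R^3$

### 3.1 Formulation as an approximation problem

By (2.1) and (2.3), an approximation of $\sigma$ within $\eta\le1$ on the unit circle determines an $O(\eta)$-optimal direction, with an absolute constant. All algorithms in this section are deterministic and compute such an approximation.

We first recall the Sandwich bound [10], which uses no smoothness.

**Proposition 3.1** *$Q(\epsilon)\le C\epsilon^{-1/2}$ for an absolute constant $C$.*

*Proof* Start with four quarter arcs of the unit circle. For an arc of length $\ell$ with ends $\xi',\xi''$, compute points $x',x''$ of $\tilde D$ that are extreme in these directions. Bisect the arc if $\ell\|x''-x'\|>\eta$.

The perimeter of $\tilde D$ is at most 24, so at most $\min\{2\pi/\ell,\,24\ell/\eta\}$ arcs of length $\ell$ are bisected. The sum over all lengths is $O(\eta^{-1/2})$.

On a final arc, write $\xi=a\xi'+b\xi''$ with $a,b\in[0,1]$. Since $\xi'\cdot(x''-x')\le0$,

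$$0\le\sigma(\xi)-\xi\cdot x'\le b\,\xi''\cdot(x''-x')\le b\,(\xi''-\xi')\cdot(x''-x')\le\eta . \qquad\square$$

In the rest of this section, constants may depend on $n$, $p$ and $M$, and $\epsilon$ tends to zero. The only queries will be *sign tests*, that is, evaluations used to decide whether $g(z)\le0$.

Let $\delta=2^{-L}$ for a positive integer $L$, and let $\eta=\delta^p$. Consider the following problem.

**Problem R** A $C^p$ function $F(t,y)$ on $[0,1]\times[-1,2]^{n-2}$ is convex in $y$, and its partial derivatives of order $p$ have absolute value at most one. A *sample* gives a value of $F$ within $c_0\eta$, where $c_0>0$ is a constant of our choice. Approximate

$$f(t)=\min\{F(t,y)\mid y\in[0,1]^{n-2}\} \tag{3.1}$$

within $O(\eta)$ for all $t\in[0,1)$.

**Lemma 3.2** *If Problem R can be solved with $q$ samples, then $\sigma$ can be approximated within $O(\eta)$ with $O(qL)$ sign tests.*

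*Proof* The gradient of $g$ vanishes somewhere in $D$, so (2.2) bounds it on $[-3,3]^n$. Hence $D$ contains a ball about the origin of radius $r_0=r_0(n,M)>0$. On the boundary of $D$, convexity gives

$$\nabla g(z)\cdot z\ge g(z)-g(0)\ge\tfrac12 .$$

Let $\gamma(z)=\inf\{s>0\mid z/s\in D\}$ be the gauge of $D$, which is convex. Apply the implicit function theorem to $g(z/\gamma(z))=0$. It shows that $\gamma$ is $C^p$ away from the origin. On any fixed compact set avoiding the origin, its derivatives up to order $p$ are bounded uniformly in $g$. On such a set, bisection computes a value of $\gamma$ within $c_0\eta$ with $O(L)$ sign tests.

The gauge of $\tilde D$ is $\tilde\gamma(x)=\min_y\gamma(x,y)$. If $\|x\|_\infty=1$, then $1/3\le\tilde\gamma(x)\le\sqrt2/r_0$, and every minimizer satisfies $\|y\|_\infty\le3\sqrt2/r_0$. After an affine change of variables and division by a constant, approximating $\tilde\gamma$ on one of the four half-open sides of this square is an instance of Problem R. The lemma follows from

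$$\sigma(\xi)=\max\{\xi\cdot x/\tilde\gamma(x)\mid\|x\|_\infty=1\}. \qquad\square$$

Piecewise polynomial approximation is a standard tool for extrema of smooth families [12]. On a cube of side $\delta$, tensor-product interpolation at $p^{n-1}$ equally spaced nodes has bounded norm and reproduces polynomials of degree less than $p$. By Taylor's theorem, $O(1)$ samples determine $F$ on the cube within $O(\eta)$. Using all $\delta^{-(n-1)}$ cubes gives the following bound.

**Proposition 3.3** *$Q(\epsilon)=O(\epsilon^{-(n-1)/p}\log(1/\epsilon))$, and sign tests suffice.* □

### 3.2 Successive subdivision method for $n=3$

For $n=3$, Proposition 3.3 gives the exponent $2/p$, whereas $\alpha(3,p)=2/p-2/p^2$. To close the gap, we must inspect only about $\delta^{-2+2/p}$ of the $\delta^{-2}$ squares.

Call the intervals $[i\delta,(i+1)\delta)\subset[0,1)$ *columns*. For a column $I$ and a fixed $y$, interpolation of $p$ samples gives a polynomial $P_y$ with

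$$|P_y(t)-F(t,y)|\le\eta,\qquad t\in I. \tag{3.2}$$

Indeed, exact interpolation has error at most $\delta^p/p!$, and we may take $c_0$ small.

The following procedure treats the rectangle $I\times[a,a+s]$.

**Procedure A$(I,a,s)$**

1° If $s=\delta$, interpolate $F$ on the rectangle. Record the minimum of the interpolant over $y\in[a,a+s]$, as a function of $t$, and return.

2° Compute $P_{a-s}$, $P_a$, $P_{a+s}$ and $P_{a+2s}$. If no $t\in I$ satisfies both

$$P_{a-s}(t)-P_a(t)>3\eta,\qquad P_{a+2s}(t)-P_{a+s}(t)>3\eta, \tag{3.3}$$

record $\min\{P_a,P_{a+s}\}$ and return.

3° Call A$(I,a,s/2)$ and A$(I,a+s/2,s/2)$. □

**Algorithm B**

*Step 1* Call A$(I,0,1)$ for every column $I$.

*Step 2* On each column, output the pointwise minimum of the recorded functions. □

**Lemma 3.4** *Algorithm B solves Problem R for $n=3$.*

*Proof* It suffices to show that each recorded function is within $O(\eta)$ of $\min_{a\le y\le a+s}F(t,y)$. This is clear at 1°.

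Suppose the procedure returns at 2°, and let $t\in I$. If the first inequality of (3.3) fails, then $F(t,a-s)-F(t,a)\le5\eta$. Convexity gives $F(t,y)\ge F(t,a)-5\eta$ on $[a,a+s]$. If the second fails, then likewise $F(t,y)\ge F(t,a+s)-5\eta$. In either case the error is at most $6\eta$. □

### 3.3 Worst-case performance of the algorithm

Fix $s$. We count the calls of size $s$ that reach 3°. Call the integers $i$ with $-1\le is\le2$ *rows*, and put $F_i(t)=F(t,is)$. There are at most $4/\delta$ rows.

If A$(I,js,s)$ reaches 3°, then some $t\in I$ satisfies

$$F_{j-1}(t)>F_j(t)+\eta,\qquad F_{j+2}(t)>F_{j+1}(t)+\eta .$$

By convexity, some $m\in\{j,j+1\}$ satisfies

$$F_m(t)=\min_iF_i(t),\qquad F_i(t)\ge F_m(t)+\eta\quad\text{if }|i-m|\ge2 . \tag{3.4}$$

Each pair $(I,m)$ arises from at most two calls. Keep one point $(t,m)$ for each such pair, and then keep only the points whose rows have the more frequent parity. Let $X$ be the resulting set. At most $4|X|$ calls of size $s$ reach 3°. By (3.4), distinct points of $X$ have distinct values of $t$.

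**Lemma 3.5** *Let $T$ be a union of $\nu$ consecutive columns. Let $Z$ be a nonempty set of rows such that $F_i-F_{i'}$ has at least $p$ zeros in $T$ for all $i,i'\in Z$. Then $|X\cap(T\times Z)|\le3\nu^{p/2}$.*

*Proof* Put $\ell=\nu\delta$, and fix $i_0\in Z$ and $t_0\in T$. For $i\in Z$ let $u_i=F_i-F_{i_0}$. By Rolle's theorem, each of $u_i',\ldots,u_i^{(p-1)}$ has a zero in $T$. Since $|u_i^{(p)}|\le2$, integration gives $|u_i''|\le2\ell^{p-2}$ and $|u_i'|\le2\ell^{p-1}$ on $T$. Therefore

$$v_i(t)=u_i(t)-\ell^{p-2}(t-t_0)^2$$

is concave on $T$, with $|v_i'|\le4\ell^{p-1}$.

List the points of $X\cap(T\times Z)$ as $(t_l,m_l)$, $l=1,\ldots,q$, in increasing order of $t$. Put $d_l=v_{m_l}'(t_l)$. Adding the tangent inequalities for $v_{m_l}$ at $t_l$ and for $v_{m_{l+1}}$ at $t_{l+1}$, we obtain

$$(d_l-d_{l+1})(t_{l+1}-t_l)\ge(F_{m_l}-F_{m_{l+1}})(t_{l+1})+(F_{m_{l+1}}-F_{m_l})(t_l).$$

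The right-hand side is zero if $m_l=m_{l+1}$, and at least $2\eta$ otherwise by (3.4). In particular, the $d_l$ are nonincreasing.

Let $q'$ be the number of indices $l$ with $m_l\ne m_{l+1}$. The Cauchy–Schwarz inequality gives

$$q'\sqrt{2\eta}\le\sum_l\sqrt{(d_l-d_{l+1})(t_{l+1}-t_l)}\le\sqrt{8\ell^{p-1}\cdot\ell},$$

so $q'\le2\nu^{p/2}$. Consecutive points in the same row lie in different columns, so there are at most $\nu-1$ such pairs. Hence $q\le\nu+2\nu^{p/2}\le3\nu^{p/2}$. □

Lemma 3.5 controls the rows that the minimizer crosses repeatedly. The next proof combines it with a direct count of the remaining points.

**Lemma 3.6** *$|X|\le\delta^{-2+2/p}\,2^{O(\sqrt L)}$.*

*Proof* Let $B=2^{\lceil\sqrt L\rceil}$. Let $H$ be the largest integer with $B^H\le\delta^{-2/p}$, and put $A=B^H$. Then

$$0\le H\le\sqrt L,\qquad \delta^{-2/p}/B<A\le\delta^{-2/p}. \tag{3.5}$$

Divide $[0,1)$ into $1/(A\delta)$ *roots*, each consisting of $A$ consecutive columns. Divide each root repeatedly into $B$ equal parts. This gives a tree in which a node of height $r$ consists of $B^r$ columns.

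Let $T$ be a node of height $r\ge1$, with children $T_1,\ldots,T_B$. Let $Y_l$ be the smallest interval of rows containing the rows of all points of $X$ over $T_l$. It may be empty. Call a row *crowded at $T$* if it belongs to at least $p$ of the $Y_l$. The crowded rows can be partitioned into at most $2B$ blocks, on each of which the set $\{l\mid i\in Y_l\}$ is constant.

Let $i<i'$ lie in one block, and let $Y_l$ contain that block. Over $T_l$ there are points $(t,m)$ and $(t',m')$ of $X$ with $m\le i$ and $m'\ge i'$. Convexity and (3.4) give

$$F_i(t)\le F_{i'}(t),\qquad F_i(t')\ge F_{i'}(t').$$

Thus $F_i-F_{i'}$ has a zero in $T_l$. This holds for at least $p$ children, so Lemma 3.5 applies to the block. Consequently at most $6B\cdot B^{rp/2}$ points of $X$ over $T$ have a row crowded at $T$.

Call $(t,m)\in X$ *exceptional* if $m$ is crowded at some node containing $t$. Since $p\ge3$ and $B\ge2$, the number of exceptional points over one root is at most

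$$\sum_{r=1}^HB^{H-r}\cdot6B\cdot B^{rp/2}\le\frac{6BA^{p/2}}{1-2^{-1/2}}\le\frac{21B}{\delta}.$$

Now fix a row $m$ and a root. Suppose an internal node has a nonexceptional point of row $m$ over it. Then $m$ is not crowded at that node, so at most $p-1$ of its children have points of row $m$ over them. A column has at most one such point. The row therefore has at most $(p-1)^H$ nonexceptional points over the root.

Summing over rows and roots and using (3.5), we conclude that

$$|X|\le\frac1{A\delta}\cdot\frac{21B+4p^H}{\delta}\le B(21B+4p^H)\,\delta^{-2+2/p}=\delta^{-2+2/p}\,2^{O(\sqrt L)}. \qquad\square$$

**Theorem 3.7** *Let $n=3$, and fix $p\ge3$ and $M\ge M_p$. There are constants $c_1,c_2>0$ such that, for all sufficiently small $\epsilon$,*

$$c_1\,\epsilon^{-2(p-1)/p^2}\le Q(\epsilon)\le\epsilon^{-2(p-1)/p^2}\exp\left(c_2\sqrt{\ln(1/\epsilon)}\right). \tag{3.6}$$

*The upper bound is achieved by a deterministic algorithm using only sign tests.*

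*Proof* The lower bound is Theorem 2.4 with $m=3$.

Algorithm B makes $1/\delta$ initial calls, and two further calls whenever 3° is reached. Only $L$ sizes $s$ can reach 3°, and each call uses $O(1)$ samples. By Lemma 3.6, the number of samples is at most

$$\delta^{-2+2/p}\,2^{O(\sqrt L)}=\eta^{-2(p-1)/p^2}\,2^{O(\sqrt L)}.$$

Choose the least $L$ for which $\eta$ is below a sufficiently small constant multiple of $\epsilon$, and apply Lemmas 3.2 and 3.4. □

## 4 Remarks

The proofs also measure how much regularity a projection loses. Let $E(\epsilon)$ be the binary logarithm of the least number of sets of Hausdorff diameter at most $\epsilon$ that cover the family $\{\tilde D\mid g\in\mathcal G(n,p,M)\}$. The corresponding exponent is $1/p$ for planar sets with uniformly $C^p$ boundaries, and $1/2$ for all convex subsets of a square [1, 9].

**Corollary 4.1** *Fix $n\ge2$, $p\ge3$ and $M\ge M_p$. Then $E(\epsilon)=\Omega(\epsilon^{-\alpha(n,p)})$. If $n=3$, then $E(\epsilon)=\epsilon^{-2(p-1)/p^2+o(1)}$.*

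*Proof* The Hausdorff distance between compact convex sets is the uniform distance between their support functions on the unit circle. Take $k=n-2$, and choose $\tau$ so that $h=4\epsilon$. By Lemma 2.3, the projections of the $2^N$ sets $D_J$ are pairwise at distance at least $2\epsilon$. Thus $E(\epsilon)\ge N$, and (2.8) gives the lower bound.

A deterministic algorithm making at most $q$ sign tests has at most $2^q$ possible runs. If it approximates $\sigma$ within $\epsilon/2$, then $E(\epsilon)\le q$. For $n=3$, use the algorithm of Theorem 3.7. □

The functions $g_J$ are infinitely differentiable and strongly convex. They depend on $\epsilon$, and the modulus of strong convexity guaranteed by our proof tends to zero with $\epsilon$. Theorem 2.4 therefore makes no claim about classes with a fixed positive modulus. The upper bound of Theorem 3.7 uses sign tests, and we have not shown that the linear objectives of [6] alone achieve it.

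For fixed $n\ge4$, Theorem 2.4 and Propositions 3.1 and 3.3 place the exponent between $\alpha(n,p)$ and $\min\{1/2,(n-1)/p\}$. These satisfy

$$\alpha(n,p)\ge\tfrac12\left(1-e^{-2(n-1)/p}\right)\ge\left(1-\tfrac1e\right)\min\left\{\tfrac12,\tfrac{n-1}p\right\},$$

and their ratio tends to one when either $n$ or $p$ grows with the other fixed. Whether $\alpha(n,p)$ is the exact exponent for $n\ge4$ remains open. The proof of Lemma 3.6 uses the ordering of the single eliminated variable and does not extend directly.
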